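# Tree Recovery in Phylogenetic Mixture Models with Many Components

Claude

*Autonomous unpublished manuscript*

## Abstract

A phylogenetic mixture describes sequence data whose sites evolved on different trees. We ask whether the trees can be recovered from the mixture when its numerical parameters are generic. For arbitrary topologies this was known only for two or three components. We prove it for any number $\ell$ of components, once the number of leaves $n$ is at least a suitable multiple of $\log \ell$.

For the $\kappa$-state general Markov model, with $d$ parameters per weighted component, the trees, weights and parameters are determined when $\ell\le \kappa^n/d-2d$. The parameters are not determined when $\ell>\kappa^n/d$. The Cavender–Farris–Neyman, Jukes–Cantor and Kimura models also allow exponentially many components. Small marginals already suffice: those on $s$ leaves determine $n^{s-O(1)}$ components. The same method locates the generic identifiability threshold for Plackett–Luce mixtures, up to one borderline value.

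## 1 Introduction

Markov processes on trees are the standard models of molecular evolution. A single tree is often inadequate, because recombination, gene transfer and lineage sorting give different parts of a genome different histories. Such data are modeled by a mixture in which every component has its own tree and substitution parameters. Inference is meaningful only if the mixture determines these trees.

For special parameter values it does not. A mixture on one tree can even imitate an unmixed process on another (Matsen and Steel, 2007). The natural question is therefore *generic* identifiability, which permits an exceptional parameter set of measure zero.

Positive answers have been of two kinds. Some allow arbitrary trees but only two or three components (Allman et al., 2011; Long and Sullivant, 2015; Hollering and Sullivant, 2021). Others allow many components but require the trees to share a deep substructure (Rhodes and Sullivant, 2012) or to be suitably random (Mossel and Roch, 2012). To our knowledge, the general problem has remained open:

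> *Given $\ell$, is a generic mixture on any $\ell$ trees identifiable when there are enough leaves? How many leaves are enough?*

We answer the first question affirmatively. For the general Markov model we answer the second with an asymptotically optimal bound.

One step of our argument resembles the approach of Mazumdar and Pal (2022) to recovering the supports of $\ell$ sparse vectors from a mixture, which builds on a lemma of Gandikota, Mazumdar and Pal (2021). Some pattern on at most $\log_2\ell$ coordinates is matched by only one of the distinct supports. Extending that pattern by one coordinate at a time reveals the whole support. Thus a short *address* isolates a component, and the statistics adjacent to the address describe it. We show that trees admit an analogous notion of address, with three leaves in place of one coordinate.

### 1.1 Notations

Let $[n]=\{1,\dots,n\}$. Trees are unrooted and binary, with leaf set $[n]$, so they have $2n-3$ edges. An edge is *internal* if neither endpoint is a leaf. A tree *displays* the quartet $ab|cd$ if its paths from $a$ to $b$ and from $c$ to $d$ are disjoint. Distinct trees display different sets of quartets. We write $T|_Q$ for the tree induced on $Q\subseteq[n]$.

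The *$s$-marginals* of a distribution are its marginals on all sets of at most $s$ leaves. The *weight* of a word is its number of nonzero letters, and $\operatorname{dist}$ denotes Hamming distance. A property holds for a *generic* point of an irreducible variety if it holds on a nonempty Zariski-open subset.

### 1.2 Formal Problem Statements

We observe $\sum_{r=1}^{\ell}\alpha_rP_r$, where the weights $\alpha_r$ are positive and sum to one, and $P_r$ is a leaf distribution on a tree $T_r$. Trees may repeat.

**General Markov model (GM).** Fix $\kappa\ge2$ and root the tree at an internal vertex. The root has an arbitrary distribution on $\{0,\dots,\kappa-1\}$, and every edge carries an arbitrary Markov matrix. Including its weight, a component has
$$d=\kappa+(2n-3)\kappa(\kappa-1)$$
parameters.

**Group-based models.** In the Cavender–Farris–Neyman model (CFN), the states are $\pm1$, the root is uniform, and edge $e$ flips the state with probability $(1-\theta_e)/2$, where $0<\theta_e\le1$. Here $d=2n-2$.

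In the Kimura 3-parameter model (K3P), the states form the group $\mathbb Z_2^2$, the root is uniform, and every edge adds an independent group element. The law of that element is specified by its Fourier coefficients $\theta_e(\chi)\in(0,1]$ at the three nontrivial characters $\chi$. The Kimura 2-parameter model (K2P) equates two of these coefficients. The Jukes–Cantor model (JC) equates all three.

**Definition 1 (Generic recovery).** Mixtures of $\ell$ components are *generically recoverable from $s$-marginals* if, for every list $T_1,\dots,T_\ell$, the following holds outside the zero set of a nonzero polynomial in the weights and parameters. Every mixture with at most $\ell$ components and the same $s$-marginals has the same trees, weights and parameters, up to reordering components and relabeling hidden states.

The competing mixture is not assumed to be generic. Nonbinary competitors are included, since they arise by placing identity matrices on some edges. The case $s=n$ is generic identifiability from the full distribution.

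### 1.3 Discussion on Our Results and Other Related Works

**General Markov model.** Rhodes and Sullivant (2012) used Kruskal's theorem to handle roughly $\kappa^{n/4}$ components on a common tree. Their results for different trees require a shared tripartition of the leaves. Theorem 3 removes that assumption and reaches $(1-o(1))\kappa^n/d$ components, matching the parameter count.

**Group-based models.** Tree identifiability for two components was proved by Allman et al. (2011) for JC and K2P, and by Hollering and Sullivant (2021) for CFN and K3P. Long and Sullivant (2015) treated three JC components. Kagy and Sullivant (2025) extended the shared-substructure theorem to JC and the Kimura models. Theorems 2 and 3 allow exponentially many arbitrary trees.

**Marginals.** Sullivant (2012) showed that distinguishing multisets of $\ell$ trees by their restrictions takes $\Theta(\log\ell)$ leaves in the worst case. Generic numerical parameters carry more information than topologies alone. Theorem 1 shows that eleven-leaf marginals suffice for every fixed $\ell$ when $n$ is large.

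**Main Technical Contribution.** A site pattern cannot literally isolate a component, because every component gives it positive probability. However, uniqueness can be reduced to linear independence of tangent spaces, which may be checked at any complex parameter value. We choose values at which each component dominates near its own address. We then show that tree models have enough curvature for independence to exclude all competing mixtures, including those on other trees.

Several ingredients have precedents. Codes and degenerations were used to bound secant dimensions by Catalisano, Geramita and Gimigliano (2002) and by Draisma (2008). Lemma 2 adapts the tangential contact methods of Chiantini and Ottaviani (2012) and Casarotti and Mella (2023) to a family of different varieties. Lemma 3, which sharpens the count for the full distribution, is the argument of Taveira Blomenhofer and Casarotti (2023) applied to such a family.

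All our results concern identifiability. We do not give sample complexity bounds or efficient algorithms.

**Organization.** Section 2 states the general lemmas. Section 3 treats marginals, and Section 4 treats the full distribution and rankings. The appendices contain the remaining proofs.

## 2 Preliminaries

A *model* is an irreducible algebraic variety $X\subseteq\mathbb C^N$ that is closed under scalar multiplication. At a smooth point $x$, let $\mathbb T_x\subseteq\mathbb C^N$ be its tangent space. Given a local holomorphic chart $\phi$ with $\phi(0)=x$, identify its domain with $\mathbb T_x$ through $D\phi(0)$. The *second fundamental form* is
$$\mathrm{II}_x(\xi,\eta)=D^2\phi(0)(\xi,\eta)\bmod \mathbb T_x .$$
It does not depend on the chart. If $\eta$ is a tangent vector field, then $\mathrm{II}_x(\xi,\eta(x))$ is the derivative of $\eta$ along $\xi$, modulo $\mathbb T_x$. In particular $\mathrm{II}_x(x,\cdot)=0$.

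**Definition 2.** A model is *curved* if, at a generic point $x$, the only vectors $\xi$ with $\mathrm{II}_x(\xi,\cdot)=0$ are multiples of $x$. Equivalently, its projectivization has nondegenerate Gauss map.

Below, $\mathcal X$ is a finite family of distinct models in $\mathbb C^N$, all of dimension $d\ge2$.

**Definition 3.** The family $\mathcal X$ is *$m$-independent* if, for all $X_1,\dots,X_m\in\mathcal X$ and generic $(x_1,\dots,x_m)\in\prod_r X_r$, the sum $\sum_r\mathbb T_{x_r}$ is direct. Models may repeat in the list.

The first lemma isolates a component by an address.

**Lemma 1 (Isolation).** Let $X_1,\dots,X_m\in\mathcal X$. Let $B_1,\dots,B_m$ be disjoint sets of coordinates, and assign an integer $w(a)$ to each coordinate $a$ in their union. For small $\varepsilon>0$, let $\phi_{r,\varepsilon}:U_r\to X_r$ be holomorphic, where $U_r\subseteq\mathbb C^d$ is open. Suppose that, locally uniformly as $\varepsilon\to0$:

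1. $\varepsilon^{-w(a)}(\phi_{r,\varepsilon})_a\to0$ whenever $a\in B_{r'}$ and $r'\ne r$;
2. $\big(\varepsilon^{-w(a)}(\phi_{r,\varepsilon})_a\big)_{a\in B_r}$ converges to a map whose Jacobian has rank $d$ somewhere.

Then generic tangent spaces of $X_1,\dots,X_m$ have a direct sum.

**Lemma 2 (Uniqueness).** Suppose that every member of $\mathcal X$ is curved and that $\mathcal X$ is $(\ell+d)$-independent. Let $X_1,\dots,X_\ell\in\mathcal X$, and let $(x_r)\in\prod_r X_r$ be generic. If
$$x_1+\dots+x_\ell=y_1+\dots+y_\ell,\qquad y_j\in Y_j\in\mathcal X,$$
then, after reordering, $y_r=x_r$ and $Y_r=X_r$ for all $r$.

**Lemma 3 (Invariant families).** Suppose that a group acts linearly and irreducibly on $\mathbb C^N$ and preserves each member of $\mathcal X$. If $(m+d-2)d<N$, then $\mathcal X$ is $m$-independent.

These lemmas are proved in Appendix B. We also use the following result about a single tree.

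**Lemma 4 (Chang, 1996).** Fix a binary tree. Among GM parameters with invertible transition matrices and positive marginals at every vertex, the 3-marginals determine the parameters up to relabeling the states at internal vertices.

## 3 Recovery from Marginals

### 3.1 General Markov Model

Let $\sigma_i$ be the state at leaf $i$. For a weighted component $\alpha P$ and a word $a\in\{0,\dots,\kappa-1\}^n$, put
$$p(a)=\alpha\,P\big[\sigma_i=a_i\text{ for all }i\text{ with }a_i\ne0\big].$$
This is an invertible change of basis at each leaf. The $s$-marginals are linearly equivalent to the coordinates of weight at most $s$, whose number is
$$V(s)=\sum_{j\le s}\binom nj(\kappa-1)^j.$$
Let $X_T^{s}\subseteq\mathbb C^{V(s)}$ be the Zariski closure of the set of these vectors, over all weighted components on $T$.

**Lemma 5.** Let $7\le s\le n$.

1. The map from the $d$ parameters to the coordinates of weight at most $3$ has generic rank $d$. Hence $\dim X_T^s=d$.
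2. The model $X_T^n$ is invariant under the leafwise action of $\mathrm{GL}_\kappa^n$.
3. Distinct trees give distinct models $X_T^s$.
4. Every $X_T^s$ is curved.

The proof is in Appendix A.1. The next lemma carries out the isolation.

**Lemma 6.** If $7\le s\le n$ and $m\le V(s-3)/V(6)$, then the family $\{X_T^s\}_T$ is $m$-independent.

*Proof.* Choose words $c_1,\dots,c_m$ of weight at most $s-3$ with pairwise distances at least $7$. A greedy choice succeeds, because each chosen word excludes at most $V(6)$ words. Let $B_r$ be the Hamming ball of radius $3$ around $c_r$. These balls are disjoint and consist of words of weight at most $s$. For $a\in B_r$, set $w(a)=\operatorname{dist}(a,c_r)$.

Fix trees $T_1,\dots,T_m$. Let $\tau_r$ exchange the letters $0$ and $(c_r)_i$ in each position $i$, so that $\tau_ra$ has weight $\operatorname{dist}(a,c_r)$. Let $p_z\in X_{T_r}^n$ be the point with parameters $z\in\mathbb C^d$. For words $a$ of weight at most $s$, define
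$$\phi_{r,\varepsilon}(z)_a=\varepsilon^{\operatorname{dist}(a,c_r)}\,p_z(\tau_ra).$$
This applies a permutation and a scaling at every leaf, and then discards the coordinates of weight above $s$. By Lemma 5(2), it takes values in $X_{T_r}^s$.

If $a\in B_{r'}$ with $r'\ne r$, then $\operatorname{dist}(a,c_r)\ge4>w(a)$. This gives the first condition of Lemma 1. On $B_r$, the rescaled coordinates are exactly the coordinates of $p_z$ of weight at most $3$. Lemma 5(1) gives the second condition. ∎

**Theorem 1.** Let $7\le s\le n$. GM mixtures of $\ell$ components are generically recoverable from $s$-marginals if
$$\ell+d\le V(s-3)/V(6).$$
They are not generically recoverable from $s$-marginals if $\ell d>V(s)$.

Since $V(s)\le V(s-3)V(3)$ and $V(j)\le(\kappa n)^j$, it suffices that $\ell+d\le V(s)/(\kappa n)^9$. The two bounds therefore agree up to a factor polynomial in $\kappa n$, uniformly in $s$. For fixed $\kappa$ and $s\ge11$, the theorem allows $\Omega(n^{s-9})$ arbitrary trees.

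### 3.2 Group-Based Models

We first consider CFN. For a set $S\subseteq[n]$ of even size, let $E(S)$ be the set of edges that separate $S$ into two odd parts. The standard Fourier coordinates of a weighted component are
$$q_S=\alpha\,\mathbb E\prod_{i\in S}\sigma_i=\alpha\prod_{e\in E(S)}\theta_e .$$
Odd moments vanish. Let $W(s)$ be the number of even sets of size at most $s$, and let $C_T^s\subseteq\mathbb C^{W(s)}$ be the corresponding Zariski closure.

**Lemma 7.** Let $7\le s\le n$ and $d=2n-2$.

1. The map $(\alpha,\theta)\mapsto(q_S)_{|S|\le2}$ is injective on positive parameters and has generic rank $d$.
2. The model $C_T^n$ is invariant under the scalings $q_S\mapsto q_S\prod_{i\in S}t_i$, for nonzero $t_i$, and under the translations $q_S\mapsto q_{S\triangle A}$, for even sets $A$.
3. Distinct trees give distinct models $C_T^s$.
4. Every $C_T^s$ is curved.

Here an address is an even set, and changing it in two leaves reveals the component. The four-state models reduce to CFN by applying a character at every leaf.

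**Theorem 2.** Let $7\le s\le n$. Mixtures of $\ell$ components under CFN, JC, K2P or K3P are generically recoverable from $s$-marginals if
$$\ell+2n-2\le W(s-2)/W(4).$$

In particular, eight-leaf marginals determine $\Omega(n^2)$ components.

## 4 Recovery from the Full Distribution

### 4.1 Mixtures of Trees

When $s=n$, the symmetries that move a component to its address act on the whole observation space. Lemma 3 then removes the polynomial loss caused by packing balls.

**Theorem 3.** Let $n\ge7$. For GM, let $N=\kappa^n$ and $d=\kappa+(2n-3)\kappa(\kappa-1)$. For CFN, JC, K2P and K3P, let $N=2^{n-1}$ and $d=2n-2$. Mixtures of $\ell$ components are generically recoverable from the full distribution if
$$\ell\le N/d-2d.$$
For GM and CFN, they are not generically recoverable if $\ell>N/d$.

**Example.** For GM with four states, eight leaves suffice for any $89$ trees. Ten leaves suffice for any $4625$ trees, while the parameters cannot be recovered beyond $5041$ components. For each group-based model, twelve leaves suffice for any $49$ trees. We do not claim that the bound is optimal for JC, K2P or K3P.

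### 4.2 Mixtures of Rankings

Isolation can give a sharp count on its own when the sets $B_r$ partition the coordinates. A Plackett–Luce model assigns a positive score to each of $n$ items, up to common scaling. It draws items without replacement, with probabilities proportional to their scores. Suppose that we observe the first $t$ items drawn. The case $t=n-1$ gives full rankings.

Zhao, Piech and Xia (2016) proved generic identifiability from full rankings for $n\ge6$ and $\ell\le\lfloor(n-2)/2\rfloor!$. This is still the bound reported in the survey of Fang et al. (2026).

**Theorem 4.** Let $2\le t\le n-1$ and $K=(n-1)!/(n-t)!$. Mixtures of $\ell$ Plackett–Luce models are generically identifiable from their top-$t$ distribution if $\ell<K$. They are not generically identifiable if $\ell>K$.

For full rankings the threshold is $(n-1)!$. At $\ell=K$, our proof shows that a generic mixture has finitely many decompositions, but it does not decide uniqueness.

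## Appendix A. Detailed Proofs

### A.1 General Markov Model

**Proof of Lemma 5.**

*Part 1.* By Lemma 4, the map is finite-to-one on a nonempty open set of real parameters. Its generic rank is therefore $d$.

*Part 2.* Allow an arbitrary complex root vector and arbitrary complex edge matrices. Generic such parameters can be normalized from the leaves toward the root. Factor each matrix as a diagonal matrix times a matrix with row sums one, and absorb the diagonal factor into the preceding edge or the root vector. Thus the enlarged parameter space has the same Zariski closure $X_T^n$. The action at a leaf multiplies the matrix on its pendant edge, so it preserves this closure.

*Part 3.* Suppose that $T$ displays $ab|cd$ and $T'$ displays $ac|bd$. View the four-leaf marginal as a matrix with rows indexed by $(\sigma_a,\sigma_b)$. On $T$ its rank is at most $\kappa$. On $T'$, take a uniform root, put the matrix with all entries $1/\kappa$ on an edge separating $ac$ from $bd$, and put identity matrices elsewhere. The rank is then $\kappa^2$.

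*Part 4.* First take $s=n=7$. Let $p\in X_T^7$ be generic, and suppose that $\mathrm{II}_p(\xi,\cdot)=0$. For a $\kappa\times\kappa$ matrix $A$, let $A_i$ denote its action at leaf $i$. By Part 2, $q\mapsto A_iq$ is a tangent vector field. Consequently
$$A_i\xi\in\mathbb T_p\qquad\text{for all }A\text{ and }i.\tag{1}$$

Consider an internal edge that splits the leaves into $L$ and $R$, and let $V_L,V_R$ be the tensor spaces of the two sides. As a matrix in $V_L\otimes V_R$, the point $p$ has rank $\kappa$. Let $U_L,U_R$ be its column and row spaces. Every point of the model has rank at most $\kappa$, so
$$\mathbb T_p\subseteq U_L\otimes V_R+V_L\otimes U_R.\tag{2}$$

Contract $\xi$ with a functional on $V_L$ that annihilates $U_L$, and call the result $u$. By (1) and (2), we have $A_iu\in U_R$ for every $A$ and every $i\in R$.

Suppose that $u\ne0$, and take distinct $i,j\in R$. The space $\{A_iu\}_A$ has the form $\mathbb C^\kappa\otimes H$, where the first factor belongs to leaf $i$ and $H\neq0$. Since $\dim U_R=\kappa$, this forces $u=a\otimes h$ and $U_R=\mathbb C^\kappa\otimes h$ for some vectors $a,h$. The same reasoning gives $U_R=\{A_ju\}_A$. But every element of this last space has factor $a$ at leaf $i$, which is impossible for $\kappa\ge2$. Hence $u=0$. Exchanging the two sides, we obtain
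$$\xi\in U_L\otimes U_R\qquad\text{for every internal edge.}\tag{3}$$

The five internal vertices form a tree of maximum degree at most three. They therefore contain a path of three internal edges $e_1,e,e_2$. Write $e=vv'$, with $e_1$ incident to $v$. Conditioning on the states at $v$ and $v'$ gives
$$p=\sum_{h,g}M_{hg}\,(a_h\otimes b_h)\otimes u'_g=\sum_h a_h\otimes b_h\otimes c_h,\qquad c_h=\sum_gM_{hg}u'_g.$$
Here $a_h$ describes the branch through $e_1$, $b_h$ describes the remaining branch at $v$, and $u'_g$ describes the side containing $v'$. Generically, each of the families $(a_h),(b_h),(c_h),(u'_g)$ is linearly independent, and every $M_{hg}$ is nonzero.

By (3) for $e_1$, the vector $\xi$ lies in the span of the $a_h\otimes b_g\otimes c_g$. By (3) for $e$, it lies in the span of the $a_h\otimes b_h\otimes c_g$. Thus $\xi=\sum_h\lambda_h\,a_h\otimes b_h\otimes c_h$ for some scalars $\lambda_h$. In other words, $\xi$ is obtained from $p$ by replacing $M_{hg}$ with $\lambda_hM_{hg}$. The same argument at $v'$ shows that these coefficients also equal $\lambda'_gM_{hg}$ for some scalars $\lambda'_g$. Hence $\lambda_h=\lambda'_g$ for all $h,g$, and $\xi\in\mathbb Cp$.

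Now let $7\le s\le n$, and let $\xi$ lie in the kernel of $\mathrm{II}_p$ at a generic $p\in X_T^s$. For each seven-element set $Q$, marginalization is a linear map $\pi_Q$ taking $X_T^s$ onto a dense subset of $X_{T|_Q}^7$. Its differential is generically surjective, and
$$\mathrm{II}_{\pi_Qp}(\pi_Q\xi,\pi_Q\eta)=\pi_Q\mathrm{II}_p(\xi,\eta)=0.$$
The seven-leaf case gives $\pi_Q\xi=\lambda_Q\pi_Qp$. Comparing total masses shows that $\lambda_Q$ has a common value $\lambda$. Thus $\xi-\lambda p$ is a tangent vector with zero 3-marginals. It vanishes by Part 1. ∎

**Proof of Theorem 1.** By Lemmas 5 and 6, Lemma 2 applies to $\{X_T^s\}_T$. Its conclusion is invariant under common scaling of the components, so it also holds generically when the weights sum to one. Stochastic parameters contain a real open subset of the parameter space. The exceptional ones therefore lie in the zero set of a nonzero real polynomial.

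Pad a competing mixture with zero components if necessary. Lemma 2 shows that it has the same trees and the same weighted component marginals. Their total masses give the weights.

Parameters that violate the hypotheses of Lemma 4 lie in a proper subvariety. Their image has dimension below $d$, so generic component marginals avoid it. Lemma 4 now identifies the parameters of each component.

Finally, the mixture has $\ell d-1$ real parameters, and its marginals lie in an affine space of dimension $V(s)-1$. If $\ell d>V(s)$, generic fibers have positive dimension. There are only finitely many reorderings and relabelings, so recovery fails. ∎

### A.2 Group-Based Models

**Proof of Lemma 7.**

*Part 1.* We have $q_\emptyset=\alpha$. The numbers $\log(q_{ij}/q_\emptyset)$ are the path sums of the edge weights $\log\theta_e$. In a tree without vertices of degree two, the leaf-to-leaf path sums determine the edge weights.

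*Part 2.* Multiplying the parameter of the pendant edge at $i$ by $t_i$ gives the scalings. For a translation by $A$, replace $\alpha$ by $\alpha\prod_{e\in E(A)}\theta_e$, and invert $\theta_e$ for each $e\in E(A)$. Since $E(S\triangle A)=E(S)\triangle E(A)$, the new coordinate at $S$ is $q_{S\triangle A}$.

*Part 3.* The identity $q_\emptyset q_{abcd}=q_{ab}q_{cd}$ holds on $C_T^s$ if $T$ displays $ab|cd$. Otherwise its two sides differ by the square of the product of the parameters along the middle path of the quartet.

*Part 4.* At a generic point $q$, tangent vectors have the form $(f(S)q_S)_S$, where $f(S)=f_0+\sum_{e\in E(S)}f_e$. Call such functions *additive*. If $T$ displays $ab|cd$, every additive function satisfies
$$f(\emptyset)+f(abcd)=f(ab)+f(cd),\qquad f(ac)+f(bd)=f(ad)+f(bc).\tag{4}$$

Suppose that $(f(S)q_S)_S$ lies in the kernel of $\mathrm{II}_q$. The field $q\mapsto(\mathbf 1[i\in S]q_S)_S$ is tangent, so $S\mapsto\mathbf 1[i\in S]f(S)$ is additive for every leaf $i$. Apply (4) to this function with $i=a$, then with $i=c$, and finally to $f$ itself. We obtain
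$$f(ab)=f(cd)=f(\emptyset),\qquad f(ac)=f(ad)\tag{5}$$
whenever $T$ displays $ab|cd$.

Thus $f(ab)=f(\emptyset)$ if some branch hanging from the path between $a$ and $b$ has at least two leaves. If there is no such branch, then $a$ shares its neighbor with another leaf $a'$, and $b$ shares its neighbor with another leaf $b'$. Choose a fifth leaf $c$. The tree displays $aa'|bc$ and $ac|bb'$, so (5) gives $f(ab)=f(ac)=f(\emptyset)$.

All path sums of the $f_e$ therefore vanish. Hence every $f_e$ is zero, and the tangent vector is a multiple of $q$. ∎

**Proof of Theorem 2.** Let $m=\ell+2n-2$, and fix any $m$ trees. Greedily choose even sets $A_1,\dots,A_m$ of size at most $s-2$ whose pairwise symmetric differences have size greater than $4$. Let $B_r$ consist of the even sets within distance $2$ of $A_r$, and put $w(S)=|S\triangle A_r|$ for $S\in B_r$. Using the $r$th tree, define
$$\phi_{r,\varepsilon}(\alpha,\theta)_S=\varepsilon^{|S\triangle A_r|}q_{S\triangle A_r}.$$
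This takes values in the $r$th model by Lemma 7(2). On every other ball, the exponent is at least $4>w(S)$. On $B_r$, the rescaled map is the map of Lemma 7(1). Lemma 1 gives $m$-independence. As in Theorem 1, Lemma 2 identifies the trees and weighted component marginals. Lemma 7(1) then identifies the CFN parameters.

For JC, K2P or K3P, apply a nontrivial character $\chi$ at every leaf. This gives a CFN mixture with the same trees and weights, and with parameters $\theta_e(\chi)$. For generic original parameters, all three CFN mixtures are generic and the weights are distinct. Each CFN mixture determines the trees, the weights and its own coefficients. The distinct weights match the components across the three characters. This determines every transition matrix. ∎

### A.3 Full Distribution

**Proof of Theorem 3.** The group $\mathrm{GL}_\kappa^n$ acts irreducibly on $(\mathbb C^\kappa)^{\otimes n}$.

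For CFN, the scalings in Lemma 7(2) act by distinct characters on the coordinates. Every invariant subspace is therefore a coordinate subspace. The translations permute the coordinates transitively, so this action is also irreducible.

If $\ell\le N/d-2d$, then $m=\ell+d$ satisfies $(m+d-2)d<N$. Lemma 3 gives $(\ell+d)$-independence. The rest of the proofs of Theorems 1 and 2 applies with $s=n$. The parameter count in Theorem 1 gives the negative statement for both GM and CFN. ∎

**Proof of Theorem 4.** Let $X\subseteq\mathbb C^{nK}$ be the Zariski closure of the weighted top-$t$ distributions.

*Curvature.* Let $r_i$ be the mass of the rankings that begin with $i$, and let $R=\sum_i r_i$. The $r_i$ are linear functions on $\mathbb C^{nK}$, and every coordinate on $X$ is a rational function of them. Thus $X$ is generically a graph over $r\in\mathbb C^n$, and $d=n$.

A vector $\xi$ in the kernel of $\mathrm{II}$ annihilates the Hessian of every coordinate function. In particular, it annihilates the Hessian of $r_ir_j/(R-r_i)$, the mass of the rankings that begin with $(i,j)$. For distinct $i,j,h$,
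$$(\partial_j-\partial_h)\frac{r_ir_j}{R-r_i}=\frac{r_i}{R-r_i}.$$
Hence every $r_i/R$ has zero derivative along $\xi$. So $\xi$ is proportional to $r$, and $X$ is curved.

*Isolation.* Use as addresses the $K$ sequences $c=(c_1,\dots,c_{t-1})$ of distinct items in $[n-1]$. The set $B_c$ contains:

- the $n-t+1$ sequences $(c,j)$ with $j\notin c$, for which $w=0$;
- the sequence obtained by inserting $n$ before $c_i$, for each $i\le t-1$, for which $w=t-i$.

These sets are disjoint, since deleting $n$ and keeping the first $t-1$ items recovers $c$.

In component $c$, give item $c_i$ the score $x_i^{-1}\varepsilon^{-(t-i)}$. Give each remaining item $j$ the score $y_j$, and give the component weight $Y=\sum_jy_j$. Take $(x,y)$ near the all-ones vector. On $B_c$, the rescaled coordinates converge to the $y_j$ and the $Yy_nx_i$. This limiting map has rank $n$.

Consider a ranking in $B_c$ under another component $c'$. Its probability is a product of $t$ factors, each of nonnegative order in $\varepsilon$. If $n$ occupies position $i<t$, its factor has order at least $t-i$, because one of $c'_1,\dots,c'_i$ is still available. Let $h$ be the first index with $c_h\ne c'_h$. The factor for choosing $c_h$ has order at least one, because $c'_h$ is still available. The total order therefore exceeds $w$. Lemma 1 shows that $\{X\}$ is $K$-independent. In particular, $X$ spans $\mathbb C^{nK}$.

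*Conclusion.* Lemma 2 proves identifiability for $\ell\le K-n$. To reach $K-1$, we use the following theorem of Massarenti and Mella (2024). An irreducible nondegenerate variety of dimension $e$ in $\mathbb P^M$ is generically $h$-identifiable if its Gauss map is nondegenerate and its $(h+1)$st secant variety has dimension $(h+1)e+h\le M$.

Curvature and $K$-independence verify these hypotheses for the projectivization of $X$ and every $h\le K-1$. For $\ell>K$, the number $\ell n-1$ of parameters exceeds the dimension $nK-1$ of the probability simplex, so identifiability fails. ∎

## Appendix B. Missing Proofs from Section 2

**Proof of Lemma 1.** Consider the map $(z_r)\mapsto\sum_r\phi_{r,\varepsilon}(z_r)$. Restrict it to the coordinates in $\bigcup_rB_r$, and divide coordinate $a$ by $\varepsilon^{w(a)}$. Locally uniform convergence of holomorphic functions implies convergence of their derivatives. At suitable points $z_r$, the Jacobian therefore converges to a block diagonal matrix of rank $md$.

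For small $\varepsilon$ the rank is thus $md$, so the image of the addition map $\prod_rX_r\to\mathbb C^N$ has dimension $md$. The generic differential of this map has that rank, and its image is $\sum_r\mathbb T_{x_r}$. ∎

**Saturating a list.** The next two proofs share a step. Given points $x_r\in X_r$, we consider a nonzero subspace $\Gamma\subseteq\mathbb T_{x_1}$ that depends on $x_1$ and grows with $\sum_{r\ge2}\mathbb T_{x_r}$. In both proofs, $\Gamma$ is defined by linear conditions with algebraic coefficients. Its dimension is therefore generically constant.

Append members of $\mathcal X$ to the list as long as doing so increases this generic dimension. At most $d-1$ models are appended. Call the resulting list *saturated*. It has the following property.

$(*)$ *Replacing one point $x_j$, with $j\ge2$, by a new generic point $x'_j\in X_j$ leaves $\Gamma$ unchanged.*

Indeed, the old and new subspaces both lie in the subspace obtained by using $x_j$ and $x'_j$ together. By saturation, all three have the same dimension.

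**Proof of Lemma 2.**

*Step 1: the other components do not hide any curvature.* For a list of generic points, put $M=\sum_r\mathbb T_{x_r}$ and
$$\Gamma_i=\{\xi\in\mathbb T_{x_i}:\mathrm{II}_{x_i}(\xi,\mathbb T_{x_i})\subseteq M/\mathbb T_{x_i}\}.$$
This subspace contains $x_i$. We claim that $\Gamma_i=\mathbb Cx_i$ for every list of length $\ell$.

By symmetry take $i=1$. Saturate the list with respect to $\Gamma_1$, which can only enlarge this subspace. The new list has length $m\le\ell+d-1$. Let $\xi\in\Gamma_1$, and let $v\in\mathbb C^N$ represent $\mathrm{II}_{x_1}(\xi,\eta)$ for some $\eta$. For $j\ge2$, put $M_j=\sum_{r\ne j}\mathbb T_{x_r}$. Property $(*)$ and $(m+1)$-independence give
$$v\in(M_j+\mathbb T_{x_j})\cap(M_j+\mathbb T_{x'_j})=M_j.$$
Since $v\in M$ and the sum defining $M$ is direct, it follows that $v\in\mathbb T_{x_1}$. Thus $\mathrm{II}_{x_1}(\xi,\cdot)=0$, and curvature gives $\xi\in\mathbb Cx_1$.

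*Step 2: every competitor is generic.* Let $Z$ and $Z'$ be the closures of $\sum_rX_r$ and $\sum_jY_j$. By independence, both are irreducible of dimension $\ell d$. If they differ, a generic point of $Z$ does not lie in $Z'$. There are finitely many lists $(Y_j)$, so it remains to consider $Z=Z'$.

Call a tuple *good* if its points are nonzero and smooth, its tangent spaces have a direct sum, and the conclusion of Step 1 holds. Both $\prod_rX_r$ and $\prod_jY_j$ contain dense open sets of good tuples. The complements of these sets have dimension below $\ell d$, and so do their images in $Z$. Hence there is a dense open set of smooth points $p\in Z$ all of whose decompositions, of either type, are good.

At such a decomposition, addition is a local biholomorphism onto $Z$. We may therefore regard both given decompositions as holomorphic functions $x_r(p)$ and $y_j(p)$ near $p$.

*Step 3: the decompositions coincide.* We have $\mathbb T_p=M=\bigoplus_r\mathbb T_{x_r}$. Write $\xi=\sum_r\xi_r$ and $\eta=\sum_r\eta_r$ accordingly. The second fundamental form of $Z$ is
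$$\mathrm{II}_p(\xi,\eta)=\sum_r\mathrm{II}_{x_r}(\xi_r,\eta_r)\bmod M.$$
By Step 1, its kernel is $\Lambda=\operatorname{span}(x_1,\dots,x_\ell)$. The other decomposition shows that the same kernel is $\operatorname{span}(y_1,\dots,y_\ell)$. Therefore
$$y_j(p)=\sum_r\lambda_{jr}(p)x_r(p)$$
with holomorphic coefficients. Differentiating gives
$$Dy_j(\xi)\equiv\sum_r\lambda_{jr}\xi_r\pmod\Lambda .$$

As a map into $M/\Lambda$, the right side has rank $(d-1)\,|\{r:\lambda_{jr}\ne0\}|$. The left side has rank at most $d-1$, because $Dy_j$ takes values in $\mathbb T_{y_j}$ and $0\ne y_j\in\mathbb T_{y_j}\cap\Lambda$. Thus each $y_j$ is a multiple of a single $x_r$.

The $y_j$ are linearly independent, so this matches the two lists bijectively. Equality of their sums forces every multiplier to be one. Finally, a generic point of $X_r$ belongs to no other member of $\mathcal X$, since the members are distinct irreducible varieties of equal dimension. The matched models therefore agree. ∎

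**Proof of Lemma 3.** Suppose that independence fails for some list of length $m$. After reordering,
$$\Gamma=\mathbb T_{x_1}\cap\sum_{r\ge2}\mathbb T_{x_r}$$
is generically nonzero. Saturate the list, obtaining length $m'\le m+d-1$. Fix a generic tuple and a nonzero $v\in\Gamma$.

Applying $(*)$ to one point at a time shows that $v\in\sum_{r\ge2}\mathbb T_{x'_r}$ for generic $(x'_2,\dots,x'_{m'})$. By invariance, the same holds for $gv$, for each fixed group element $g$. By irreducibility, finitely many such vectors span $\mathbb C^N$. A generic tuple $(x'_r)$ works for all of them at once. Hence
$$N\le(m'-1)d\le(m+d-2)d,$$
contrary to the hypothesis. ∎
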